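\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\t}{\top}
\newcommand{\grad}{\nabla}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A note on tracking with unmodified exponential weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exponential weights acts on the sum of all past reward estimates, so it is usually combined with mixing or restarts when the best arm can change. This note shows that, under bandit feedback, it tracks the best arm without these devices. Ying's continuous-time algorithm has regret $O(\sqrt{mdT\ln T})$ against comparators with $m$ segments, and a similar bound holds for a class of linear bandits. In discrete time, with mean losses bounded away from zero, we determine the worst-case regret of the textbook Exp3 algorithm against such comparators. It is sublinear, and equals $T\ln m/(\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots)$ up to a factor $e^{O(\log^*T)}$.
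\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A learner tracks the best arm if it competes with sequences of arms that change from time to time. With full information, exponential weights cannot do this, because an arm that has been bad for a long time must be good for equally long before it is played again. The bandit algorithm Exp3 replaces the true rewards by unbiased estimates, so one expects it to fail in the same way.

Ying \cite{ying} models these estimates by a stochastic differential equation (SDE) and bounds the regret against a fixed arm. The noise in this SDE grows exponentially as an arm falls behind, which suggests a question: \emph{how far behind can an arm actually fall, and does the algorithm recover when that arm becomes the best?} We find that the noise erases large deficits. For horizon $T$ and comparators with $m$ segments, the results are the following.
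\begin{itemize}
\item For the continuous-time bandit with $d$ arms, the algorithm of \cite{ying} with a suitable learning rate has regret at most $\sqrt{2m(d-1)T(1+\ln(1+T/(2m)))}$ on every reward path.
\item For the continuous-time linear bandit, a bound of the same type holds if the arms lie on an affine hyperplane and the rewards stay away from zero. The proof also shows that the cumulative reward estimate is biased in continuous time.
\item In discrete time, suppose that the mean losses stay away from zero and differ between arms by at most $\delta$. Then Exp3 obeys the continuous-time bound, up to a constant factor, with one additional term. In the main range of parameters this term is
\[
\frac{\delta^2\,T\ln m}{\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots}\;e^{O(\log^*T)},
\]
and we prove a matching lower bound. Thus Exp3 has sublinear regret against switching comparators even with its usual learning rate. After tuning that rate, it matches the guarantee of Exp3.S for gaps up to $(md/T)^{1/4}$.
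\end{itemize}
The proofs rest on Ito's lemma in continuous time and on a count of level crossings in discrete time.

{\bf Related work.} Fixed share is due to Herbster and Warmuth \cite{hw}. Its bandit version Exp3.S has regret $O(\sqrt{mdT\ln(dT)})$ on all loss sequences \cite{auer}. High-probability versions appear in \cite{ab,neu}, and Zhang \cite{zhang} removes the need to know $m$ against oblivious adversaries. All of these algorithms contain a device for forgetting. For Exp3 without such a device, the results we know point toward failure. With enough forced exploration it follows the true cumulative rewards \cite{bmsw}. Without exploration it can abandon an arm until the end of the game with constant probability, in an example where some losses vanish \cite[Exercise 11.6]{ls}. We know of no earlier sublinear bound on its switching regret.

Continuous-time exponential weights is studied without noise in \cite{km} and with bounded noise in \cite{mm}. Recent limit models for stationary bandits treat policy gradient \cite{lattimore} and Tsallis-INF \cite{tsallis}. The fact that a rapidly growing diffusion coefficient produces a strict local martingale is classical \cite{ds}.

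{\bf Contents.} Section \ref{sec:switch} sets up the notation. Sections \ref{sec:bandit} and \ref{sec:linear} treat the bandit and the linear bandit in continuous time. Section \ref{sec:discrete} proves the discrete-time upper and lower bounds, and Section \ref{sec:disc} lists what remains open.

\section{Switching regret}\label{sec:switch}

A comparator with $m$ segments is a deterministic choice of arm $c(t)$ that is constant on each of at most $m$ intervals partitioning $[0,T]$. If the rewards are $r(t)\in\R^d$ and the learner uses the distribution $p(t)$, the switching regret is
\[
R_m=\max_c\E\int_0^T\left(r(t)_{c(t)}-p(t)^\t r(t)\right)dt.
\]
The usual regret is $R_1$. Throughout, $d\ge2$ and
\[
G(s)=\beta^{-1}\ln\sum_a\exp(\beta s_a),\qquad\beta>0.
\]

With full information, exponential weights plays $p(t)=\grad G(\int_0^tr)$. Take two arms, let the first be better by $\delta$ until time $T/2$, and let the second be better by $\delta$ afterwards. Then $p(t)_2\le1/2$ at all times. Hence $R_2\ge\delta T/4$ for every $\beta$, whatever the common level of the rewards.

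The discrete-time rate involves the product of all iterated logarithms,
\[
\Lambda(x)=1\quad(0<x\le e),\qquad\Lambda(x)=\ln x\cdot\Lambda(\ln x)\quad(x>e).
\]
This function is continuous and nondecreasing. Let $\log^*x$ be the number of logarithms needed to bring $x$ down to at most $1$. For any fixed $C$, the factor $C^{\log^*x}$ grows more slowly than every fixed iterate of the logarithm. We use two estimates:
\begin{equation}\label{eq:Lambda}
\Lambda(cx)\le5\sqrt c\,\Lambda(x)\quad(c\ge1),\qquad
\int_1^H\frac{dx}{x\Lambda(x)}\le\log^*H.
\end{equation}
For the first, $\eta(x)=x\Lambda'(x)/\Lambda(x)$ vanishes below $e$ and equals $(1+\eta(\ln x))/\ln x$ above $e$. By induction $\eta\le1$, so $\eta\le1/2$ outside $[e,e^4]$, and $e^{3/2}<5$. For the second, the substitution $x\mapsto\ln x$ shows that each of $[1,e],[e,e^e],\ldots$ contributes $1$.

\section{Adversarial bandit}\label{sec:bandit}

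{\bf Continuous-time problem.} We work in the model of \cite{ying}. A measurable path $r(t)\in[0,1]^d$ is fixed in advance, and the learner collects reward at the rate $p(t)^\t r(t)$.

{\bf Continuous-time algorithm.} The learner plays $p(t)=\grad G(s(t))$, where $s(0)=0$ and
\[
ds=r\,dt+\sigma\,dB,\qquad\sigma\sigma^\t=\Sigma=\diag(r_b^2/p_b)-rr^\t.
\]
We take the columns of $\sigma$ to be $\sqrt{p_b}\,(r_be_b/p_b-r)$. They are smooth in $s$, so the SDE has a unique solution up to its explosion time.

Let $y_a=-\ln p_a=\beta(G(s)-s_a)$. Ito's lemma gives
\begin{equation}\label{eq:ito}
dy_a=\left(-\beta g_a+\frac{\beta^2}{2}q\right)dt+dM_a,\qquad d\langle M_a\rangle=\beta^2v_a\,dt,
\end{equation}
where $M_a$ is a local martingale and
\[
g_a=(e_a-p)^\t r,\qquad q=\tr\left((\diag(p)-pp^\t)\Sigma\right),\qquad v_a=(e_a-p)^\t\Sigma(e_a-p).
\]
Since $\Sigma\preceq\diag(1/p_b)$, we have $0\le q\le d-1$. The nonnegative process $\sum_ay_a$ therefore has bounded drift and cannot blow up in finite time. The coefficients of the SDE are bounded while this process is bounded, so the solution exists for all time.

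{\bf Continuous-time regret bound.} The static analysis uses the potential $\ln p_a$. We use the bounded potential $\ln(p_a+\eps)$, and the quadratic variation pays for the truncation.

\begin{theorem}\label{thm:bandit}
Let $L=1+\ln(1+T/(2m))$. For any $\beta>0$,
\[
R_m\le\frac{mL}{\beta}+\frac{\beta(d-1)T}{2}.
\]
For $\beta=\sqrt{\frac{2mL}{(d-1)T}}$, this equals $\sqrt{2m(d-1)TL}$.
\end{theorem}
\begin{proof}
Fix an arm $a$ and write $g^+=\max(g_a,0)$. The rewards are nonnegative, so $g^+\le(1-p_a)r_a$ and
\[
v_a\ge\frac{(1-p_a)^2r_a^2}{p_a}-g_a^2\ge\frac{(g^+)^2}{p_a}-1.
\]
For $\eps>0$, let $\theta=\eps/(p_a+\eps)$ and note that $\theta(1-\theta)/p_a=\theta^2/\eps$. By \eqref{eq:ito}, the drift of $\ln(p_a+\eps)$ is
\begin{align*}
&(1-\theta)\left(\beta g_a-\frac{\beta^2}{2}q\right)+\frac{\beta^2}{2}\theta(1-\theta)v_a\\
&\qquad\ge\beta g_a-\theta\beta g^++\frac{(\theta\beta g^+)^2}{2\eps}-\frac{\beta^2}{2}\left((1-\theta)(d-1)+\theta\right)
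\ge\beta g_a-\frac\eps2-\frac{\beta^2(d-1)}{2}.
\end{align*}
The potential takes values in an interval of length $\ln(1+1/\eps)$. After localization, every time interval $I$ satisfies
\[
\beta\,\E\int_Ig_a\,dt\le\ln(1+1/\eps)+\left(\frac\eps2+\frac{\beta^2(d-1)}{2}\right)|I|.
\]
Summing over the segments of the comparator with $\eps=2m/T$ finishes the proof.
\end{proof}

\begin{remark}
When all arms have the same reward $\rho$, equation \eqref{eq:ito} becomes
\[
dp_a=\frac{\beta^2\rho^2d}{2}\left(\frac1d-p_a\right)dt+\beta\rho\sqrt{p_a(1-p_a)}\,dW
\]
for a Brownian motion $W$. This is a Wright--Fisher diffusion with mutation. Its drift is the mixing step of fixed share, supplied here by the Ito correction.
\end{remark}

\section{Adversarial linear bandit}\label{sec:linear}

{\bf Continuous-time problem.} Now the arms form a set $\A\subset\R^d$ of $k$ vectors spanning $\R^d$. Arm $a$ earns $a^\t r(t)$, and $R_m$ is defined with these rewards. We assume that, for some $h\in\R^d$ and $\lambda>0$,
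\[
h^\t a=1,\qquad\lambda\le|a^\t r(t)|\le1\qquad\text{for all }a\in\A\text{ and all }t.
\]
The first condition holds, for example, when the arms represent subsets of a fixed size. Let $\kappa\ge1$ be the largest $\ell_1$ norm of the coordinate vector of an arm in a basis made of arms. The ordinary bandit has $\kappa=1$.

{\bf Continuous-time algorithm.} As in \cite{ying}, let $p_a\propto\exp(\beta a^\t s)$ and $Q=\sum_ap_aaa^\t$. The estimate solves $ds=r\,dt+\sigma\,dB$ from $s(0)=0$, where $\sigma$ has the $k$ columns $\sqrt{p_a}\,(Q^{-1}aa^\t r-r)$. Thus
\[
\lambda^2Q^{-1}-rr^\t\preceq\Sigma\preceq Q^{-1}.
\]
The mean arm is $x=\sum_ap_aa=Qh$. Equation \eqref{eq:ito} holds for $y_a=-\ln p_a$ with
\[
g_a=(a-x)^\t r,\qquad q=\tr\left((Q-xx^\t)\Sigma\right)\le d-1,\qquad v_a=(a-x)^\t\Sigma(a-x),
\]
and global existence follows as before. Since $y_a\ge0$, localization gives, for an interval $I$ starting at $t_0$,
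\begin{equation}\label{eq:restart}
\E\int_Ig_a\,dt\le\beta^{-1}\E y_a(t_0)+\frac{\beta(d-1)|I|}{2}.
\end{equation}

{\bf Continuous-time regret bound.} It suffices to show that no arm falls far behind.

\begin{theorem}\label{thm:linear}
Let $\beta d\le1$. There is an absolute constant $C$ such that $L=C\kappa\ln\frac{k\kappa}{\lambda\beta}$ satisfies $\E y_a(t)\le L$ for all $a$ and $t$. Consequently,
\[
R_m\le\frac{mL}{\beta}+\frac{\beta(d-1)T}{2}.
\]
\end{theorem}
\begin{proof}
Let $Y=\max_by_b$. Because $h^\t b=1$, the map $b\mapsto y_b$ is the restriction of a linear function. The arms with $y_b<Y/\kappa$ contain no basis, since otherwise every arm would have $y_b<Y$. Choose $\xi\ne0$ orthogonal to them. Then
\[
\xi^\t Q\xi\le ke^{-Y/\kappa}\max_b(\xi^\t b)^2\le ke^{-Y/\kappa}\,(\xi^\t Q\xi)\max_bb^\t Q^{-1}b.
\]
Using $(b-x)^\t Q^{-1}(b-x)=b^\t Q^{-1}b-1$ and $|g_b|\le2$, we obtain
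\[
\max_bv_b\ge\lambda^2e^{Y/\kappa}/k-5.
\]

Consider $U=y_a+\frac1k\sum_b\ln(1+y_b)$, which satisfies $y_a\le U\le2Y$. Each $y_b$ has drift at most $3\beta$. By Ito's lemma, the drift of $U$ is at most
\[
6\beta-\frac{\beta^2\max_bv_b}{2k(1+Y)^2}\le7\beta-\frac{\beta^2\lambda^2e^{Y/\kappa}}{2k^2(1+Y)^2}.
\]
Set $Y_0=2\kappa\ln(3024k^2\kappa^3/(\lambda^2\beta))$. Since $(1+Y)^3\le216\kappa^3e^{Y/(2\kappa)}$, the subtracted term is at least $7\beta(1+Y)$ when $Y\ge Y_0$. In both cases $Y\ge Y_0$ and $Y<Y_0$, the drift is thus at most $\beta(2Y_0+7-U)$.

Hence $e^{\beta t}(U-2Y_0-7)$ is a local supermartingale. It starts below zero and is bounded below on bounded time intervals, so $\E U(t)\le2Y_0+7$ by Fatou's lemma. The regret bound follows from \eqref{eq:restart}.
\end{proof}

\begin{remark}
For the ordinary bandit, $\beta|s_a-s_b|\le y_a+y_b$. So $\E|s(t)_a-s(t)_b|$ stays bounded even when $\int_0^t(r_a-r_b)$ grows linearly. In that case $\int\sigma\,dB$ is a strict local martingale and $s(t)$ is biased. The static bounds of \cite{ying} remain valid here, as \eqref{eq:restart} with $t_0=0$ shows.
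\end{remark}

\section{Adversarial bandit in discrete time}\label{sec:discrete}

In discrete time the estimates are exactly unbiased, so the preceding results might be artifacts of the SDE. This section determines how much of them survives.

{\bf Discrete-time problem.} Let $2\le T$ and $m\le T$. In round $t=1,\ldots,T$,
\begin{itemize}
\item the adversary picks a loss vector $\ell_t\in[0,1]^d$, which may be random and depend on the past;
\item the learner draws $a_t\sim p_t$, independently of $\ell_t$ given the past, and observes $\ell_{t,a_t}$.
\end{itemize}
The switching regret is $R_m=\max_c\E\sum_t(\ell_{t,a_t}-\ell_{t,c_t})$. Write $\E_t$ for the expectation given the past and $\mu_t=\E_t\ell_t$. We assume that, for some $\lambda,\delta\in(0,1]$,
\begin{equation}\label{eq:class}
\mu_{t,a}\ge\lambda,\qquad|\mu_{t,a}-\mu_{t,b}|\le\delta\qquad\text{for all }t,a,b.
\end{equation}
With $\delta=1$, this covers every loss table with entries in $[\lambda,1]$, as well as Bernoulli losses with such means. Below, $C\ge1$ depends only on $\lambda$ and may change from line to line.

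{\bf Discrete-time algorithm.} We use Exp3 in the loss form of \cite[Chapter 11]{ls},
\[
p_{t,a}\propto\exp\left(-\beta\sum_{t'<t}\hat\ell_{t',a}\right),\qquad
\hat\ell_{t,a}=\frac{\ell_{t,a}}{p_{t,a}}\one\{a_t=a\},
\]
and assume $\beta d\le\lambda$. For deterministic losses, its continuous-time model is the case $r=-\ell$, $\kappa=1$ of Theorem \ref{thm:linear}.

Fix an arm $a$, call a round with $a_t=a$ a \emph{pull}, and set
\[
u_t=\beta/p_{t,a},\qquad z_t=\ln u_t,\qquad w_t=-\ln\sum_bp_{t,b}e^{-\beta\hat\ell_{t,b}}.
\]
Then $z_1\le0$, $z_t\ge\ln\beta$, and
\begin{equation}\label{eq:z}
z_{t+1}=z_t+u_t\ell_{t,a}\one\{a_t=a\}-w_t.
\end{equation}
Jensen's inequality, together with $-\ln x\ge1-x$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
\begin{equation}\label{eq:w}
0\le w_t\le\beta\ell_{t,a_t}\le\beta,\qquad
\E_tw_t\ge\beta p_t^\t\mu_t-\frac{\beta^2d}{2}\ge\frac{\beta\lambda}{2}.
\end{equation}
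Thus $z_t$ descends at a speed of order $\beta$ and jumps by at most $u_t$ at a pull.

{\bf Level crossings.} A jump of size $x$ has to start at height at least $\ln x$, and reaching that height takes an earlier jump of size about $\ln x$. This recursion produces $\Lambda$. For an interval of rounds $J$, define
\[
N_J(v)=\E\,\#\{t\in J:v\le z_t<v+1\},\qquad
n_J(x)=\E\,\#\{t\in J:a_t=a,\ u_t\ge x\}.
\]
Let $\chi=0$ if $J$ starts at round $1$ and $\chi=1$ otherwise, and let $x_*=100/\lambda$.

\begin{lemma}\label{lem:cross}
For $v\ge1$ and $x\ge x_*$,
\begin{align}
N_J(v)&\le\frac{4}{\lambda\beta}\left(n_J(v/2)+\chi\right),\label{eq:a}\\
n_J(x)&\le\frac{C^{\log^*x}\,n_J(x_*)}{x\Lambda(x)}+\frac{14\chi}{\lambda x},\label{eq:b}\\
n_J(x_*)&\le C\left(\beta(\delta+\beta d)|J|+\ln(1/\beta)\right).\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
A pull with $u_t<v/2$ starts and ends below $\ln(v/2)+v/2\le v-1$. Hence the function $f(z)=\min(2,\max(0,z-v+1))$ satisfies
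\[
f(z_{t+1})-f(z_t)\le-w_t\one\{v\le z_t<v+1\}+2\cdot\one\{a_t=a,\ u_t\ge v/2\}.
\]
Its value at the start of $J$ is at most $2\chi$. Summing over $J$ and using \eqref{eq:w} proves \eqref{eq:a}.

A pull has probability $\beta e^{-z_t}$, so
\begin{equation}\label{eq:nN}
n_J(x)\le\frac\beta x\sum_{i\ge0}e^{-i}N_J(\ln x+i).
\end{equation}
Since $n_J$ is nonincreasing, \eqref{eq:a} and \eqref{eq:nN} give
\[
n_J(x)\le\frac{7}{\lambda x}\left(n_J(x')+\chi\right),\qquad x'=\tfrac12\ln x.
\]
For $x\le e^{2x_*}$, \eqref{eq:b} follows from $n_J(x)\le n_J(x_*)$ once $C$ is large. For larger $x$ we have $x'\ge x_*$ and $\log^*x'\le\log^*x-1$. Moreover, $14/(\lambda x')\le1$, and $x'\Lambda(x')\ge\Lambda(x)/15$ by \eqref{eq:Lambda}. Induction on $\log^*x$ proves \eqref{eq:b}, provided $C\ge105/\lambda$.

For \eqref{eq:c}, take $v\ge\ln x_*$ and consider $\min(z_t,v+1)$. By \eqref{eq:class}--\eqref{eq:w}, its increment always has conditional mean at most $\beta(\delta+\beta d)$. When $v\le z_t<v+1$, the increment is at most $2\cdot\one\{a_t=a\}-w_t$, whose conditional mean is at most $2\beta/x_*-\beta\lambda/2\le-\beta\lambda/4$. The process lies in $[\ln\beta,v+1]$, so
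\[
\frac{\beta\lambda}{4}N_J(v)\le\beta(\delta+\beta d)|J|+v+1+\ln(1/\beta).
\]
Inserting this into \eqref{eq:nN} proves \eqref{eq:c}.
\end{proof}

{\bf Discrete-time regret bound.} The first two terms below have the form predicted by the SDE. The third comes from rare large jumps.

\begin{theorem}\label{thm:upper}
Under \eqref{eq:class}, Exp3 with $\beta d\le\lambda$ satisfies
\[
R_m\le\frac{Cm\ln T}{\beta}+\frac{\beta dT}{2}+C^{\log^*T}\,\frac{\delta^2T\ln(em)}{\Lambda(\beta T/m)}.
\]
\end{theorem}
\begin{proof}
Since $R_m\le\delta T$, we may assume $\beta\ge1/T$ and $\delta\ge\beta d/2$. In particular, $d\le T$.

Consider a segment $I$ that starts at round $t_0$ and uses arm $a$. Let $\tau\le|I|$ be the number of consecutive rounds at the start of $I$ in which $p_{t,a}<T^{-3}$. Each of them contributes at most $\delta$ to the regret. From the stopping time $t_0+\tau$ on, we sum the inequality
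\[
\beta(p_t^\t\mu_t-\mu_{t,a})\le\E_t(z_t-z_{t+1})+\beta^2d/2,
\]
which follows from \eqref{eq:z} and \eqref{eq:w}. The regret on $I$ is therefore at most
\begin{equation}\label{eq:segment}
\delta\,\E\tau+\frac{3\ln T}{\beta}+\frac{\beta d|I|}{2}.
\end{equation}

To bound $\E\tau$, let $\mathcal G$ be the event that
\begin{itemize}
\item no pull occurs while $p_{t,a}<T^{-3}$, and
\item every interval $J$ with $|J|\ge64\lambda^{-1}\ln T$ has $\sum_{t\in J}w_t\ge\beta\lambda|J|/4$.
\end{itemize}
The first condition fails with probability at most $T^{-2}$. By \eqref{eq:w} and convexity, $\E_te^{-w_t/\beta}\le e^{-(1-1/e)\lambda/2}$. So a given $J$ violates the second with probability at most $e^{-\lambda|J|/16}\le T^{-4}$. Thus $\P(\mathcal G^c)\le2T^{-2}$.

Let $j_0=8x_*\ln T/(\lambda\beta\delta)$ and take an integer $j$ with $j_0\le j\le|I|$. Suppose that $\mathcal G$ holds and $\tau\ge j$. Put $t_1=t_0+j-1$, and let $t_*$ be the last round before $t_0$ with $p_{t,a}\ge T^{-3}$. It exists because $p_{1,a}=1/d$. Round $t_*$ is a pull, no pull occurs in $(t_*,t_1]$, and $z_{t_1}>z_{t_*}$. By \eqref{eq:z},
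\[
u_{t_*}>\sum_{t=t_*}^{t_1-1}w_t\ge\frac{\beta\lambda}{4}(t_1-t_*).
\]
We have $2^ij\le t_1-t_*<2^{i+1}j$ for some $i\ge0$. Let $J_i$ consist of the rounds in $[t_1-2^{i+1}j,t_1)$, and let $x_i=\beta\lambda2^ij/4\ge x_*$. We have shown that $J_i$ contains a pull with $u_t\ge x_i$.

By \eqref{eq:c} and the choice of $j_0$, $n_{J_i}(x_*)\le C\delta x_i$. Then \eqref{eq:b} and \eqref{eq:Lambda} give
\begin{equation}\label{eq:tail}
\P(\tau\ge j,\ \mathcal G)\le\sum_{i:\,2^ij\le T}n_{J_i}(x_i)\le C^{\log^*T}\delta\,\phi(j)+\frac{C}{\beta j},
\qquad\phi(j)=\frac{\ln(eT/j)}{\Lambda(\beta j)}.
\end{equation}
We sum over $j$, bounding the probability by $1$ for $j<j_0$. Since $\phi$ is decreasing,
\[
\delta\,\E\tau\le\frac{C\ln T}{\beta}+C^{\log^*T}\delta^2\int_0^{|I|}\phi(j)\,dj.
\]
The integral is concave in $|I|$. By \eqref{eq:Lambda}, its sum over the segments is at most
\[
m\int_0^{T/m}\phi(j)\,dj\le\frac{5T}{\Lambda(\beta T/m)}\int_0^1\frac{\ln(em/\zeta)}{\sqrt\zeta}\,d\zeta
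\le\frac{30\,T\ln(em)}{\Lambda(\beta T/m)}.
\]
Together with \eqref{eq:segment}, this proves the theorem.
\end{proof}

{\bf Discrete-time lower bound.} The third term is attained on a simple deterministic instance. Let $m\ge2$, assume that $2m$ divides $T$, and split the rounds into $m$ equal segments. Call a round odd or even according to the index of its segment. In odd rounds, arm $1$ has loss $1$ and the other arms have loss $1-\delta$. In even rounds these two values are exchanged.

\begin{theorem}\label{thm:lower}
There are absolute constants $C$ and $T_0$ such that, if $T\ge T_0$, $\beta d\le1/2$, and $\frac{m\ln^2T}{\beta T}\le\delta\le\frac12$, then on this instance
\[
R_m\ge C^{-\log^*T}\,\frac{\delta^2T\ln m}{\Lambda(\beta T)}.
\]
\end{theorem}
\begin{proof}
The comparator can play a best arm in every round, so
\begin{equation}\label{eq:exact}
R_m=\delta\,\E\sum_{\text{odd rounds}}p_{t,1}+\delta\,\E\sum_{\text{even rounds}}(1-p_{t,1}).
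\end{equation}
Since $\ln m\le\ln(\beta T)\le\Lambda(\beta T)$, we may assume $R_m\le\delta T/8$. We use Lemma \ref{lem:cross} with $a=1$, $\lambda=1/2$, and $J=\{1,\ldots,T/2\}$, so that $\chi=0$ and $x_*=200$. Drop the subscript $J$ and write $\nu=n(x_*)$.

\emph{Step 1: moderate jumps are frequent.} We first bound $D=\E\,\#\{t\in J:u_t\ge x_*\}$, splitting by the height $z_t$. When $\ln x_*\le z_t<2x_*+1$, a pull has probability at least $\beta/C$. So the expected number of such rounds is at most $C\nu/\beta$. By \eqref{eq:a}, \eqref{eq:b}, and \eqref{eq:Lambda}, the heights from $2x_*+1$ to $T^2$ contribute at most
\[
\sum_{v=2x_*+1}^{T^2}N(v)\le\frac{C^{\log^*T}\nu}{\beta}\sum_{v=2}^{T^2}\frac{1}{v\Lambda(v)}\le\frac{C^{\log^*T}\nu}{\beta}.
\]
Exceeding the height $T^2$ requires a pull with $u_t\ge T^2/2$. This happens with probability at most $2\beta/T$ and contributes at most $1$. Hence $D\le C^{\log^*T}\nu/\beta+1$.

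Next, consider the increment of $\min(z_t,2x_*)$ in an odd round. If $u_t<x_*$, it equals $z_{t+1}-z_t$, whose conditional mean is at least $\beta\delta(1-p_{t,1})$ because $w_t\le\beta\ell_{t,a_t}$. If $\ln x_*\le z_t<2x_*+1$, it is at least $-\beta$. Otherwise it is zero. There are at least $T/4$ odd rounds in $J$, and they form at most $m$ intervals. Summing over them and using \eqref{eq:exact},
\[
\beta\delta\left(\frac T4-D-\frac T8\right)\le m\left(2x_*+\ln(1/\beta)\right)+C\nu.
\]
We have $1/\beta\le T$ and $\beta\delta T\ge m\ln^2T$. For large $T$, it follows that
\begin{equation}\label{eq:nu}
\nu\ge C^{-\log^*T}\beta\delta T.
\end{equation}

\emph{Step 2: moderate jumps lead to large ones.} Let $x\ge x_*$. Every loss is at least $1/2$, so a pull with $2\ln x\le u_t<x$ starts below $\ln x$ and ends above $\ln x+1$. Downward steps have size at most $\beta$. Between two such pulls, $z_t$ therefore spends at least $1/(2\beta)$ rounds in $[\ln x,\ln x+1)$, where a pull has probability at least $\beta/(ex)$. Thus
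\begin{equation}\label{eq:band}
n(x)-n(ex)\ge\frac{\beta}{ex}N(\ln x)\ge\frac{n(2\ln x)-n(x)-1}{2ex}.
\end{equation}
If $n(2\ln x)\ge2$, this implies $n(x)\ge n(2\ln x)/(12x)$. In terms of $\psi(x)=x\Lambda(x)n(x)$, \eqref{eq:Lambda} then gives $\psi(x)\ge\psi(2\ln x)/200$.

Starting from any $x\in[x_*,2T]$, the iteration $x\mapsto2\ln x$ enters $[1,x_*)$ within $2\log^*(2T)$ steps, and there $\psi\ge\nu$. Induction back along this orbit yields
\[
\psi(x)\ge200^{-2\log^*(2T)}\,\nu\qquad(1\le x\le2T).
\]
The condition $n(2\ln x)\ge2$ holds at every step when $T$ is large. Indeed, the induction hypothesis, \eqref{eq:nu}, and $\Lambda(x)\le5(\ln x)^{3/2}$ give
\[
n(2\ln x)\ge C^{-\log^*T}\nu/\Lambda(x)\ge C^{-\log^*T}\sqrt{\ln T}.
\]
Comparing these bounds with \eqref{eq:b} shows that $n(x)+1\le n(2\ln x)/2$ when $\ln T\le x\le2T$ and $T$ is large. By \eqref{eq:band} and \eqref{eq:nu},
\begin{equation}\label{eq:bandlower}
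n(x)-n(ex)\ge C^{-\log^*T}\frac{\beta\delta T}{x\Lambda(x)}\qquad(\ln T\le x\le2T).
\end{equation}

\emph{Step 3: large jumps cause regret.} Call a pull at $t\in J$ \emph{large} if $8\beta T/m\le u_t<8e\beta T$. Its window consists of the next $\lfloor u_t/(4\beta)\rfloor$ rounds, cut off at $T$. By \eqref{eq:z}, throughout the window
\[
z\ge u_t/4\ge4\ln^2T>\ln(8e\beta T).
\]
So arm $1$ has probability at most $1/2$ there, and the window contains no large pull. In particular, the windows are disjoint.

A window that is not cut off has length at least $2T/m$, so at least a third of its rounds are even. A window that is cut off contains $(T/2,T]$, and hence at least $T/6$ even rounds. In both cases there are at least $u_t/(140\beta)$ even rounds in the window.

Let $x_i=8e^i\beta T/m$ for integers $0\le i\le\ln m$. These numbers lie in $[\ln T,2T]$. From \eqref{eq:exact}, \eqref{eq:bandlower}, and \eqref{eq:Lambda},
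\[
R_m\ge\frac\delta2\sum_i\frac{x_i}{140\beta}\left(n(x_i)-n(ex_i)\right)\ge C^{-\log^*T}\frac{\delta^2T\ln m}{\Lambda(\beta T)}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:main}
Fix $\lambda\in(0,1/2]$ and $\eps\in(0,1/2)$, and let $T\to\infty$.
\begin{enumerate}
\item Let $d$ be fixed, $\beta=\sqrt{\frac{2\ln d}{dT}}$, and $2\le m\le T^{1/2-\eps}$. The largest value of $R_m$ over loss tables with entries in $[\lambda,1]$ is
\[
\frac{T\ln m}{\Lambda(T)}\,e^{O(\log^*T)}=o(T).
\]
\item Let $md\le T^{1-\eps}$ and $\beta=\sqrt{\frac{m\ln T}{dT}}$. Under \eqref{eq:class},
\[
R_m\le C\sqrt{mdT\ln T}+o(\delta^2T).
\]
In particular, $R_m=O(\sqrt{mdT\ln T})$ whenever $\delta\le(md/T)^{1/4}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases, $T^{\eps/2}\le\beta T/m\le\beta T\le T$ for large $T$. By the definition of $\Lambda$ and \eqref{eq:Lambda}, $\Lambda(T^{\eps/2})$ and $\Lambda(T)$ agree up to a constant factor. Also, $C^{\log^*T}\ln(em)/\Lambda(T)\to0$, because $\Lambda(T)\ge\ln T\cdot\ln\ln T$. The upper bounds now follow from Theorem \ref{thm:upper}. For the lower bound in (1), apply Theorem \ref{thm:lower} with $\delta=1/2$ to the first $2m\lfloor T/(2m)\rfloor$ rounds, and give all arms equal losses afterwards.
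\end{proof}

\begin{remark}
For $m\ge2$, Theorem \ref{thm:lower} shows that the threshold $(md/T)^{1/4}$ in (2) is sharp up to logarithmic factors. This is the gap size at which the SDE stops predicting the switching regret. It is far above the gap $\sqrt{md/T}$ at which the lower bound of \cite{auer}, applied on each segment, forces regret of order $\sqrt{mdT}$ on every algorithm.
\end{remark}

\begin{remark}
The condition $\lambda>0$ cannot be dropped, by the example in \cite[Exercise 11.6]{ls}, but the learner can enforce it. Given arbitrary losses in $[0,1]$, run Exp3 as in (2) on $1-\delta+\delta\ell_t$ with $\delta=(md\ln T/T)^{1/4}$. In the original units, the switching regret is $O((md\ln T)^{1/4}T^{3/4})$. With full information, the same transformation would only change the learning rate.
\end{remark}

\section{Discussions}\label{sec:disc}

Importance weighting makes exponential weights forget old deficits. In continuous time this appears as a bias in the cumulative estimate. In discrete time the estimate is unbiased, but its mean is carried by rare jumps, and \eqref{eq:tail} shows that a typical run recovers in $o(T)$ rounds.

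Several questions remain. The upper and lower bounds in Corollary \ref{cor:main} differ by a factor $e^{O(\log^*T)}$, and our constants are far from practical. We do not know whether the dependence on $\kappa$ in Theorem \ref{thm:linear} is optimal, or what the discrete-time form of that theorem should be.

\end{document}
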